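\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tv}{T_{\mathrm{v}}}
\newcommand{\Ts}{T_{\mathrm{s}}}

\begin{document}

\title[Critical horizons under monotone preferences]{Portfolio choice under monotone preferences - critical horizons in the stochastic interest rate case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Trybu{\l}a and Zawisza found a saddle point for a monotone mean-variance problem in a complete market whose short rate has bounded volatility. We study how far this bound can be relaxed. Let the short rate have Lipschitz coefficients, positive volatility, and a drift-to-volatility ratio bounded below at negative rates. Let the market price of risk be bounded and locally Lipschitz. We give a formula for the horizon $\Tv$ beyond which the value is infinite. We prove that no strategy with square integrable maximal wealth is optimal when $\frac{2}{\pi}\arccos(\frac13)\,\Tv<T<\Tv$, although the Hamilton-Jacobi-Bellman-Isaacs equation still has a classical solution. If the ratio is also bounded above at negative rates, we find the exact horizon at which the saddle point is lost. It lies between $\Tv/\sqrt2$ and $\frac{2}{\pi}\arccos(\frac13)\,\Tv$, and every proportion in this range occurs.
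\end{abstract}

\maketitle

\section{Introduction}

The criterion of Markowitz can rank a payoff below a smaller one. Maccheroni et al. \cite{MMRT} repaired this by means of a worst case expectation with a quadratic penalty, and Trybu{\l}a and Zawisza \cite{TZfactor} brought such preferences to continuous time. In \cite{TZ} the same authors considered a complete market with a one factor short rate. They reduced the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation to two parabolic equations and obtained a saddle point for every horizon in two cases: for bounded, Lipschitz, nondegenerate coefficients, and for the Vasicek model. In both cases the volatility of the rate is bounded.

In this work we remove that bound and keep the admissible strategies of \cite{TZ}. We assume that the coefficients of the rate are Lipschitz, that its volatility is positive, that its drift-to-volatility ratio is bounded below at negative rates, and that the market price of risk is bounded and locally Lipschitz. The value may then explode at a finite horizon $\Tv$, which we compute. One might expect the solution from \cite{TZ} to remain valid up to $\Tv$, since both parabolic equations have classical solutions until then. We show that, if $0<\Tv<\infty$, this never happens. There is no optimal strategy for $c_*\Tv<T<\Tv$, where
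\[
c_*=\frac{2}{\pi}\arccos\frac13=0.7836\ldots
\]
This constant does not depend on the model and cannot be lowered.

If the drift-to-volatility ratio is bounded on both sides at negative rates, we also compute the horizon at which the saddle point is lost. The possible values of its ratio to $\Tv$ form exactly the interval $[1/\sqrt2,c_*]$. In that class we obtain a necessary and sufficient condition on the volatility for a saddle point to exist at all horizons. With stronger mean reversion the saddle point can be lost even though the value never explodes. We do not decide what happens at the critical horizons themselves.

For monotone mean-variance problems with a deterministic interest rate we refer to Strub and Li \cite{SL}, Hu et al. \cite{HSX} and \v{C}ern\'y et al. \cite{CRS}. The work closest to ours, apart from \cite{TZ}, is that of Chen et al. \cite{CHL}. They solve the problem in a complete market with general random coefficients, provided that $\int r\,dW$ is a BMO martingale. This condition allows some unbounded rates, but it keeps bond prices bounded and excludes the Vasicek model.

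Explosions in finite time are well known in particular models, see Korn and Kraft \cite{KK} and Andersen and Piterbarg \cite{AP}. It is also known that a space of square integrable gains need not be closed (Delbaen et al. \cite{DMSSS}), and that a candidate solution of a quadratic problem can fail to be admissible (\v{C}ern\'y and Kallsen \cite{CK08}). Our contribution is to locate both failures for general coefficients and to prove sharp inequalities between them. The tools are classical: the martingale method, the Lamperti transform, constant energy paths from mechanics, and Abel's integral equation.

\section{General model description}

Let $W$ be a one dimensional Brownian motion on $(\Omega,\mathcal F,P)$ with its augmented filtration $(\mathcal F_t)$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $L^2=L^2(\mathcal F_T,P)$. The bank account, the risky asset and the short rate satisfy
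\begin{equation}\label{model}
\left\{
\begin{aligned}
dB_t&=r_tB_t\,dt,\\
dS_t&=(r_t+\lambda(r_t)\sigma(r_t,t))S_t\,dt+\sigma(r_t,t)S_t\,dW_t,\\
dr_t&=\bar\mu(r_t)\,dt+\bar\sigma(r_t)\,dW_t,\qquad r_0\in\R,
\end{aligned}
\right.
\end{equation}
where $\sigma$ is continuous and nowhere zero. Throughout the paper we assume:
\begin{itemize}
\item[(A)] $\bar\mu$ and $\bar\sigma$ are Lipschitz, $\bar\sigma>0$, $\lambda$ is bounded and locally Lipschitz, and $\bar\mu/\bar\sigma$ is bounded below on $(-\infty,0]$.
\end{itemize}
Some statements need in addition:
\begin{itemize}
\item[(B)] $\bar\mu/\bar\sigma$ is bounded on $(-\infty,0]$.
\end{itemize}
Up to the sign of $W$, the models of \cite[Theorem 4.1]{TZ} satisfy (A) and (B), and the nondegenerate Vasicek model satisfies (A).

\subsection*{Formulation of the problem}

Fix $T>0$, $x\in\R$ and $y>0$. A strategy is a progressively measurable process $\pi$ with $\int_0^T\pi_t^2dt<\infty$ a.s. Its wealth solves
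\[
dX^\pi_t=\bigl(r_tX^\pi_t+\pi_t\sigma(r_t,t)\lambda(r_t)\bigr)dt+\pi_t\sigma(r_t,t)\,dW_t,\qquad X_0^\pi=x.
\]
Let $\mathcal M$ be the set of processes $\eta$ for which the stochastic exponential $D^\eta=\mathcal E(\int\eta\,dW)_T$ is strictly positive, has mean one and belongs to $L^2$. By martingale representation, every random variable with these three properties is of the form $D^\eta$. We call such variables densities.

\begin{definition}[{\cite[Definition 2.1]{TZ}}]
A strategy is admissible, $\pi\in\mathcal A$, if $\E[D\sup_{t\le T}|X_t^\pi|]<\infty$ for every density $D$.
\end{definition}

Testing with $D$ proportional to $1+F$, where $0\le F\in L^2$, shows that
\[
\pi\in\mathcal A\quad\Longleftrightarrow\quad\sup_{t\le T}|X_t^\pi|\in L^2 .
\]
Put $J(F,D)=-\E[DF]-y\E D^2$. The problem of \cite{TZ} is to find
\begin{equation}\label{problem}
V=\inf_{\pi\in\mathcal A}\ \sup_{\eta\in\mathcal M}J(X_T^\pi,D^\eta).
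\end{equation}
A strategy in $\mathcal A$ is optimal if it attains the infimum. A pair $(\pi^*,\eta^*)\in\mathcal A\times\mathcal M$ is a saddle point if
\[
J(X_T^{\pi^*},D^{\eta})\le J(X_T^{\pi^*},D^{\eta^*})\le J(X_T^{\pi},D^{\eta^*})\qquad\text{for all }(\pi,\eta)\in\mathcal A\times\mathcal M .
\]
In that case $\pi^*$ is optimal.

It is shown in \cite{TZ} that $H(r,t)x+G(r,t)y$, with $H,G<0$, solves the HJBI equation when $H(r,T)=G(r,T)=-1$ and
\begin{gather}
H_t+rH+(\bar\mu-\bar\sigma\lambda)H_r+\tfrac12\bar\sigma^2H_{rr}-\bar\sigma^2H_r^2/H=0,\label{eqH}\\
G_t+\tfrac12\bar\sigma^2G_{rr}+(\bar\mu+2\bar\sigma\eta^*)G_r+(\eta^*)^2G=0.\label{eqG}
\end{gather}
Here $\eta^*$ comes from the candidate saddle point, which reads, with $Y=y\,\mathcal E(\int\eta^*dW)$,
\begin{equation}\label{candidate}
\eta^*=-\lambda-\bar\sigma\frac{H_r}{H},\qquad
\sigma\pi^*=\frac{2YG}{H}\Bigl(\lambda+\bar\sigma\frac{H_r}{H}-\bar\sigma\frac{G_r}{G}\Bigr)-X^{\pi^*}\bar\sigma\frac{H_r}{H}.
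\end{equation}

\subsection*{The critical horizons}

Fix a Lipschitz function $\nu\ge0$ such that $(\bar\mu-\nu)/\bar\sigma$ is bounded on $(-\infty,0]$. One can always take $\nu=\bar\mu^+$, and under (B) one can take $\nu=0$.

The map $\zeta(r)=\int_r^0du/\bar\sigma(u)$ is a decreasing bijection of $\R$. Define
\[
U=-\zeta^{-1},\qquad \gamma(z)=\frac{\nu(-U(z))}{2\bar\sigma(-U(z))},\qquad w=U-\gamma^2 .
\]
We shall use It\^o's formula for $\mathcal C^1$ functions with an absolutely continuous derivative. It shows that $Z=\zeta(r)$ and $\hat W=-W$ satisfy
\[
r_t=-U(Z_t),\qquad dZ_t=\beta(Z_t)\,dt+d\hat W_t,\qquad \beta=\bigl(\tfrac12\bar\sigma'-\bar\mu/\bar\sigma\bigr)(-U).
\]
We have $U(0)=0$, $U'=\bar\sigma(-U)$ and $\gamma'=\gamma\bar\sigma'(-U)-\frac12\nu'(-U)$ a.e. Hence
\begin{equation}\label{basic}
0<U'\le C(1+|U|),\qquad |\gamma'|\le C(1+\gamma),\qquad \sup_{[z,\infty)}|\beta+2\gamma|<\infty\ \text{ for all }z.
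\end{equation}

For $h>0$ let $z_h=U^{-1}(h)$ and $m_h=\inf\{z\ge0:w(z)\ge h\}$, so that $z_h\le m_h\le\infty$. Put
\begin{align*}
K_h&=\Bigl(\sqrt{h-w}+\min\bigl\{\gamma,\sqrt{h-w}\bigr\}\Bigr)\one_{[0,m_h)},\\
k_h&=\min\Bigl\{\sqrt{h-U},\tfrac12\sqrt{2h-U}\Bigr\}\one_{[0,z_h)}.
\end{align*}
Let $I(h)=\int K_h\,dz$ if $m_h<\infty$, and $I(h)=\infty$ otherwise.

\begin{definition}
The critical horizons $\Tv,\Ts\in[0,\infty]$ are
\begin{align}
\Tv&=\liminf_{h\to\infty}\frac{I(h)}{h},\notag\\
\Ts&=\liminf_{h\to\infty}\frac1h\int k_h\,dz
=\liminf_{h\to\infty}\frac1h\int_0^h\frac{\min\{\sqrt{h-u},\frac12\sqrt{2h-u}\}}{\bar\sigma(-u)}\,du .\label{Ts}
\end{align}
\end{definition}

Since $k_h\le K_h$, we have $\Ts\le\Tv$. Theorem \ref{main}(i) will show that $\Tv$ does not depend on the choice of $\nu$. Under (B) the choice $\nu=0$ gives
\begin{equation}\label{TvB}
\Tv=\liminf_{h\to\infty}\frac1h\int_0^h\frac{\sqrt{h-u}}{\bar\sigma(-u)}\,du .
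\end{equation}

\subsection*{Reduction of the minimax problem}

Let $\xi_t=\exp(-\int_0^tr_sds)\,\mathcal E(-\int\lambda\,dW)_t$. For every strategy, $\xi X^\pi$ is a local martingale. Conversely, if $\xi_TF$ is integrable, martingale representation shows that $\xi_t^{-1}\E_t[\xi_TF]$ is the wealth of a strategy with initial capital $\E[\xi_TF]$. When $\xi_T\in L^2$ we set
\begin{equation}\label{Xstar}
D^*=\frac{\xi_T}{\E\xi_T},\qquad \bar x=\frac{x}{\E\xi_T}+2y\E(D^*)^2,\qquad X_t^*=\xi_t^{-1}\E_t\bigl[\xi_T(\bar x-2yD^*)\bigr].
\end{equation}
Note that $X_0^*=x$. The next lemma is the usual martingale method, with attention paid to admissibility.

\begin{lemma}\label{reduction}
If $\xi_T\notin L^2$, then $V=-\infty$ and there is no optimal strategy. If $\sup_{t\le T}\xi_t\in L^2$, then
\begin{equation}\label{value}
V=-\frac{x}{\E\xi_T}-y\frac{\E\xi_T^2}{(\E\xi_T)^2}.
\end{equation}
In the latter case, $X^*$ and $D^*$ define a saddle point if $\sup_{t\le T}|X_t^*|\in L^2$, and otherwise there is no optimal strategy.
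\end{lemma}

\begin{proof}
The functional $\mathcal R(F)=\sup_DJ(F,D)$ is convex, and $-\E F-y\le\mathcal R(F)\le\E F^2/(4y)$. It is therefore finite and continuous on $L^2$.

Let $\mathcal B$ be the space of bounded variables in $L^2$ that vanish outside $\{\sup_{t\le T}|r_t|\le n\}$ for some $n$. It is dense in $L^2$. The wealth that replicates such a variable $F$ is bounded by $e^{nT}\|F\|_\infty$. Thus every element of $\mathcal B_x=\{F\in\mathcal B:\E[\xi_TF]=x\}$ is the terminal wealth of an admissible strategy.

If $\xi_T\notin L^2$, the functional $F\mapsto\E[\xi_TF]$ is unbounded on $\mathcal B$ in the $L^2$ norm, so $\mathcal B_x$ is dense in $L^2$. Hence $V\le\mathcal R(c)=-c-y$ for every constant $c$.

Now let $\sup_t\xi_t\in L^2$, and denote the right side of \eqref{value} by $V_0$. For $\pi\in\mathcal A$ the process $\xi X^\pi$ has an integrable supremum, so it is a martingale. This and a direct computation give
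\[
J(X_T^\pi,D^*)=V_0,\qquad J(X_T^*,D)=V_0-y\E(D-D^*)^2 .
\]
The first identity yields $V\ge V_0$. The second yields $V\le V_0$, because $\mathcal B_x$ is dense in the hyperplane $\{F\in L^2:\E[\xi_TF]=x\}$. Together they prove the assertion about the saddle point.

Finally, let $F$ lie in this hyperplane and satisfy $\mathcal R(F)=V_0$. Then $D^*$ maximizes $J(F,\cdot)$. Differentiate along $D^*(1+\varepsilon\psi)$, where $\psi$ is bounded and $\E[D^*\psi]=0$. We find that $F+2yD^*$ is constant, so $F=X_T^*$. By the martingale property, the wealth of an optimal strategy must therefore be $X^*$.
\end{proof}

\section{Classical solutions and moment estimates}

Below, $C$ denotes constants that may depend on the model, the horizon, the parameters fixed in a proof and a bound for the initial data. They never depend on $h$ or $n$.

\subsection*{Upper estimates}

\begin{lemma}\label{growth}
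If $h\ge1$ and $w\le h$ on $[0,m]$, then $U(m)\le C(h+m^2)$, where $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
At the points of $[0,m]$ where $U\ge2h$ we have $\gamma^2\ge U/2$ and $2\gamma U'=\nu(-U)\le CU$. So $(\sqrt U)'\le C$ there, and $\sqrt{U(m)}\le\sqrt{2h}+Cm$.
\end{proof}

\begin{lemma}\label{moment}
If $T<\Tv$, there is $p>2$ such that $\E\exp(p\int_0^Tr_s^-ds)$ is finite and locally bounded in $r_0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} For $a>1$ define $m_h^a$, $K_h^a$ and $I_a(h)$ as before, with $w_a=aU-\gamma^2$ in place of $w$. Fix $T'>T$ and $\delta\in(0,\frac12)$ with $T'/(1-2\delta)<\Tv$. We claim that, for some $a>1$,
\begin{equation}\label{Ia}
I_a(h)>T'h\qquad\text{for all large }h.
\end{equation}
Suppose that $h\ge1$ and $I_a(h)\le T'h$. Put $m=m^a_{(1-\delta)h}$. On $[0,m)$ we have $K_h^a\ge\sqrt{\delta h}$, so $m\le T'\sqrt{h/\delta}$. By Lemma \ref{growth}, $U(m)\le C_1h$ with $C_1$ independent of $a$ and $h$.

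Choose $a=1+\delta/C_1$ and let $h'=(1-2\delta)h$. Then $w\ge w_a-\delta h$ on $[0,m]$. Hence $m_{h'}\le m$ and $K_{h'}\le K_h^a$, which gives $I(h')\le T'h'/(1-2\delta)$. This is impossible for large $h$, and \eqref{Ia} follows.

\emph{Step 2.} Fix $b\in(1,a)$, $\theta\in(0,1)$ and $p$ with $2<p<2\theta b$. For $h\ge1$ define on $[0,m_h^a)$
\[
R=\sqrt{h+\gamma^2-bU},\qquad c_1=2(\gamma+R),\qquad c_2=2(\gamma-R)^+=4(bU-h)^+/c_1 .
\]
On this interval $aU\le h+\gamma^2$. Therefore $R^2\ge(1-b/a)(h+\gamma^2)$ and $1+U+\gamma^2\le CR^2$. From \eqref{basic} we get $|R'|\le CR$ and $|c_1'|\le Cc_1$. For $i=1,2$ it follows that
\[
|c_i'|\le Cc_i+C\sqrt{1+U},\qquad \tfrac12c_i^2-2\gamma c_i\le2h-2bU .
\]
The second relation is an equality unless $c_i=0$, and in that case $bU\le h$.

Let $\chi(z)=\min\{z^+,1\}$ and $f_i=\theta\chi c_i$, with $f_i=0$ for $z\le0$. We claim that
\begin{equation}\label{super}
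\tfrac12f_i^2+\beta f_i+\tfrac12f_i'+pU^+\le2\theta h+C\sqrt h\qquad\text{a.e. on }(-\infty,m_h^a).
\end{equation}
For $z>1$ we use $\beta\le-2\gamma+C$ to bound the left side by
\[
2\theta h-(2\theta b-p)U-\tfrac12\theta(1-\theta)c_i^2+Cc_i+C\sqrt{1+U}\le2\theta h+C .
\]
For $0\le z\le1$ it suffices to note that $c_i\le2\sqrt h+C$ and $|f_i'|\le C\sqrt h$. For $z<0$ the left side vanishes.

\emph{Step 3.} Let $\bar z=\max\{Z_0,1\}$ and take an integer $n_0\ge1$ with $m^a_{n_0}>\bar z$. For $n\ge n_0$ put
\[
\Omega_n=\Bigl\{m_n^a\le\max_{t\le T}Z_t<m_{n+1}^a\Bigr\}.
\]
We use Step 2 with $h=n+1$. Let $\psi_t=f_1(Z_t)$ until $Z$ hits $m_n^a$, then $\psi_t=f_2(Z_t)$ until $Z$ hits $m^a_{n+1}$, and $\psi_t=0$ afterwards. On $\Omega_n$, It\^o's formula and \eqref{super} give
\[
\int_{Z_0}^{m_n^a}f_1\,dz+\int_{m_n^a}^{Z_T}f_2\,dz
\le\log\mathcal E\Bigl(\int\psi\,d\hat W\Bigr)_T+2\theta nT+C\sqrt n-p\int_0^Tr_s^-ds .
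\]
The left side is at least $\theta\int_0^{m_n^a}(c_1-c_2)\,dz-\int_0^{\bar z}c_1\,dz$. Since $c_1-c_2=2(R+\min\{\gamma,R\})\ge2K_n^a$, it is at least $2\theta I_a(n)-C\sqrt n$. A stochastic exponential has mean at most one, so
\[
\E\Bigl[e^{p\int_0^Tr_s^-ds}\one_{\Omega_n}\Bigr]\le\exp\bigl\{2\theta(nT-I_a(n))+C\sqrt n\bigr\}.
\]
These bounds are summable by \eqref{Ia}. On the remaining event $\{\max_tZ_t<m^a_{n_0}\}$ we argue in the same way with $h=n_0$ and $f_2$ alone, using $\int_{Z_0}^{Z_T}f_2\,dz\ge-C$.
\end{proof}

\begin{lemma}\label{classical}
Let $T<\Tv$. Then $\sup_{t\le T}\xi_t\in L^2$. Equations \eqref{eqH} and \eqref{eqG} have negative solutions in $\mathcal C^{2,1}(\R\times[0,T))\cap\mathcal C(\R\times[0,T])$, with terminal value $-1$, such that $V=H(r_0,0)x+G(r_0,0)y$. The controls that generate $X^*$ and $D^*$ are given by \eqref{candidate}.
\end{lemma}

\begin{proof}
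As $\lambda$ is bounded, $\sup_{t\le T}\mathcal E(-\int\lambda\,dW)_t$ has all moments. By Lemma \ref{moment} and H\"older's inequality, $\E\sup_{t\le T}\xi_t^q$ is locally bounded in $r_0$ for some $q>2$. Moreover, $\xi_t$ is continuous in probability as a function of $(r_0,t)$. Hence
\[
\Gamma(r,t)=\E[\xi_{T-t}\,|\,r_0=r],\qquad\Phi(r,t)=\E[\xi_{T-t}^2\,|\,r_0=r]
\]
are continuous and positive. By the Markov property, $\xi_t\Gamma(r_t,t)$ and $\xi_t^2\Phi(r_t,t)$ are martingales.

We now localize as in Heath and Schweizer \cite{HS}. On a bounded rectangle the equation
\[
u_t+\tfrac12\bar\sigma^2u_{rr}+(\bar\mu-j\bar\sigma\lambda)u_r+\bigl((j-1)\lambda^2-jr\bigr)u=0
\]
is uniformly parabolic with Lipschitz coefficients. So it has a classical solution for any continuous lateral and terminal data \cite[Chapter 6]{F}. Take the data $\Gamma$ for $j=1$ and $\Phi$ for $j=2$. It\^o's formula and optional stopping identify the solutions with $\Gamma$ and $\Phi$. Substitution then shows that $H=-1/\Gamma$ and $G=-\Phi/\Gamma^2$ solve \eqref{eqH} and \eqref{eqG}. The formula for $V$ is \eqref{value}.

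Finally, $Y_t:=y\E_tD^*=y\xi_t\Gamma(r_t,t)/\Gamma(r_0,0)$ and $X_t^*=\Gamma(r_t,t)(\bar x+2G(r_t,t)Y_t)$. The diffusion coefficients of these two processes give \eqref{candidate}.
\end{proof}

To estimate $X^*$ we introduce, for $p>2$,
\[
\Psi_t=\E_t\exp\Bigl\{\frac p2\int_0^tr_s^-ds+p\int_t^Tr_s^-ds\Bigr\}.
\]

\begin{lemma}\label{admissible}
Let $T<\Tv$. Suppose there are $p>2$ and $\Psi^*\in L^2$ with $\Psi_t\le\Psi^*$ a.s. for each $t\le T$. Then $\sup_{t\le T}|X_t^*|\in L^2$. Such $p$ and $\Psi^*$ exist if $T<\Ts$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\E_t(\xi_T/\xi_t)^2\le C\Psi_t^{2/p}\exp(-\int_0^tr_s^-ds)$. Since $\Psi_t\ge1$, formula \eqref{Xstar} yields
\[
|X_t^*|\le C\Bigl(1+\mathcal E\Bigl(-\int\lambda\,dW\Bigr)_t\Bigr)(\Psi^*)^{2/p}.
\]
The last factor is in $L^p$ and $X^*$ is continuous, so the first assertion follows.

Let $T<\Ts$ and choose $p>2$ with $pT<2\Ts$. For an integer $n>r_0^-$ let $\Omega_n=\{n\le\max_{t\le T}r_t^-<n+1\}$, and let $\tau$ be the time at which $Z$ hits $z_n$. With $\chi$ as above, put
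\[
f=2\chi k_n,\qquad M_t=\int_0^{t\wedge\tau}f(Z_s)\,d\hat W_s .
\]
The function $f$ is absolutely continuous and $0\le f\le2\sqrt n$. Since $k_n$ is nonincreasing on $[0,\infty)$, also $f'\le2\sqrt n$. Moreover, $\beta\le C$ on $[0,\infty)$. By It\^o's formula,
\begin{equation}\label{MT}
M_T\ge2\int k_n\,dz-C\sqrt n\qquad\text{on }\Omega_n .
\end{equation}
Before $\tau$ we have $f(Z)^2\le2n-r^-$ and $f(Z)^2\le4(n-r^-)$. Consequently, on $\Omega_n$,
\[
\frac p2\int_0^tr_s^-ds+p\int_t^Tr_s^-ds\le p(n+1)T-\frac p2\langle M\rangle_t-\frac12\bigl(\langle M\rangle_T-\langle M\rangle_t\bigr).
\]
Add to the right side the quantity $M_T-2\int k_n\,dz+C\sqrt n$, which is nonnegative by \eqref{MT}. After exponentiating and applying $\E_t$, we see that the contribution of $\Omega_n$ to $\Psi_t$ is at most
\[
\exp\Bigl\{p(n+1)T-2\int k_n\,dz+C\sqrt n\Bigr\}\,\mathcal E(pM)_t^{1/p}.
\]
The deterministic factors are summable in $n$. The maximal inequality $P(\sup_t\mathcal E(pM)_t\ge c)\le1/c$ gives $\E\sup_t\mathcal E(pM)_t^{2/p}\le p/(p-2)$. The complement of the events $\Omega_n$ contributes at most a constant. Minkowski's inequality completes the proof.
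\end{proof}

\subsection*{Lower estimates}

For a Lipschitz path $\phi$ on $[0,T']$ and $t\in[0,T']$ define
\[
\ell=2U(\phi)-\tfrac12\bigl(\dot\phi+2\gamma(\phi)\bigr)^2,\qquad
\mathcal S(\phi,t)=\frac12\int_0^t\ell\,ds+\int_t^{T'}\ell\,ds .
\]

\begin{lemma}\label{girsanov}
Let $0<T'<T$ and $\delta>0$. Suppose that, for an unbounded set of $h>0$, there are times $t_h\in[0,T']$ and Lipschitz paths $\phi_h:[0,T']\to[0,\infty)$ with $\phi_h(0)=0$ such that
\begin{equation}\label{hyp}
\int_0^{T'}\bigl(\dot\phi_h^2+\gamma(\phi_h)^2+|U(\phi_h)|\bigr)ds\le Ch,\qquad \mathcal S(\phi_h,t_h)\ge\delta h .
\end{equation}
\begin{enumerate}
\item[(a)] If all $t_h$ are zero, then $\xi_T\notin L^2$.
\item[(b)] If $\xi_T\in L^2$, then $\sup_{t\le T}\E(X_t^*)^2=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ move linearly from $Z_0$ to $0$ during $[0,T-T']$ and then follow $\phi_h$. Put $t=0$ in case (a) and $t=t_h+T-T'$ in case (b). Computed on $[0,T]$ for $(\phi,t)$, both quantities in \eqref{hyp} change by $O(1)$.

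Fix $\varepsilon\in(0,1)$. In the rest of the proof $C$ does not depend on $\varepsilon$. Let $\tau$ be the first time at which $|Z-\phi|=\varepsilon$, and set
\[
\psi_s=(\dot\phi_s-\beta(Z_s))\one_{\{s<\tau\}},\qquad L=\mathcal E\Bigl(\int\psi\,d\hat W\Bigr),\qquad d\tilde P=L_T\,dP .
\]
The process $\psi$ is bounded, so $\tilde W=\hat W-\int\psi\,ds$ is a $\tilde P$-Brownian motion. Up to $\tau$ we have $Z-\phi=\tilde W$. Thus $p_\varepsilon=\tilde P(\tau>T)$ is positive and does not depend on $h$. Before $\tau$, \eqref{basic} and Gronwall's lemma give
\[
|U(Z)-U(\phi)|\le C\varepsilon(1+|U(\phi)|),\qquad |\psi-\dot\phi-2\gamma(\phi)|\le C\varepsilon\gamma(\phi)+C .
\]
In particular $\int_0^T\psi^2ds\le Ch$.

Let $A_s$ be the event that $\tau>s$ and that $|\int\psi\,d\tilde W|$ and $|\int\lambda\,d\tilde W|$ do not exceed $h^{3/4}$ on $[0,s]$. By Doob's inequality, $\tilde P(A_T)\ge p_\varepsilon/2$ for large $h$. We have
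\begin{align*}
\log L_s&=\int_0^s\psi\,d\tilde W+\frac12\int_0^s\psi^2du,\\
\log\xi_s&=\int_0^s\lambda\,d\tilde W+\int_0^s\bigl(U(Z)+\lambda\psi-\tfrac12\lambda^2\bigr)du .
\end{align*}
Hence, for large $h$, on $A_s$,
\begin{equation}\label{tube}
\Bigl|\log L_s-\frac12\int_0^s(\dot\phi+2\gamma(\phi))^2du\Bigr|+\Bigl|\log\xi_s-\int_0^sU(\phi)\,du\Bigr|\le C\varepsilon h .
\end{equation}
The variable $F=\one_{A_t}L_t^{1/2}$ is $\mathcal F_t$-measurable, and $\E F^2\le1$. From \eqref{tube}, $A_T\subset A_t$ and $U(\phi)\ge-C$ we obtain, for large $h$,
\begin{gather*}
\E[F\xi_t^{-1}\xi_T^2]\ge\E^{\tilde P}\bigl[\one_{A_T}L_t^{1/2}L_T^{-1}\xi_t^{-1}\xi_T^2\bigr]\ge\tfrac12p_\varepsilon e^{(\delta-C\varepsilon)h},\\
\E[F\xi_t^{-1}]\le e^{C\varepsilon h}.
\end{gather*}
Choose $\varepsilon$ with $2C\varepsilon<\delta$. For $t=0$ the first bound proves (a).

In case (b), \eqref{Xstar} gives $-\xi_TX_T^*\ge b_1\xi_T^2-b_2$ for some constants $b_1,b_2>0$. Therefore
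\[
\|X_t^*\|_{L^2}\ge-\E[FX_t^*]\ge b_1\E[F\xi_t^{-1}\xi_T^2]-b_2\E[F\xi_t^{-1}],
\]
and the right side tends to infinity with $h$.
\end{proof}

The constant $c_*$ comes from the following solution of an Abel equation. What matters is that the solution is a positive measure.

\begin{lemma}\label{abel}
There is a positive measure $\omega$ on $(-\infty,\frac23]$, of total mass $\frac12$, such that
\[
\int\sqrt{(\rho-u)^+}\,\omega(d\rho)=\sqrt{1-u}-\tfrac12\sqrt{2-u}\quad\text{for }u\le\tfrac23,\qquad
\int_{\rho>0}\rho\,\omega(d\rho)=1-c_* .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the image of the measure
\[
\frac2\pi\Bigl(\frac1{1+v^2}-\frac1{4+v^2}\Bigr)dv,\qquad v>0,
\]
under $\rho=(2-v^2)/3$. Its mass is $\frac12$. With $R=\sqrt{2-3u}$ we have $\rho-u=(R^2-v^2)/3$. The substitution $v=R\sin\vartheta$ gives
\[
\frac2\pi\int_0^R\frac{\sqrt{R^2-v^2}}{a^2+v^2}\,dv=\frac{\sqrt{a^2+R^2}}{a}-1 .
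\]
Taking $a=1$ and $a=2$ proves the first identity. The second integral equals
\[
\frac2\pi\int_0^{\sqrt2}\Bigl(\frac1{1+v^2}-\frac2{4+v^2}\Bigr)dv=1-\frac4\pi\arctan\frac1{\sqrt2}=1-c_* .\qedhere
\]
\end{proof}

Since $K_h$ increases with $h$, the function
\[
\hat K_h=K_h-\int_{\rho>0}K_{\rho h}\,\omega(d\rho)
\]
is nonnegative. When $I(h)<\infty$, its integral is
\begin{equation}\label{Ihat}
\hat I(h)=I(h)-\int_{\rho>0}I(\rho h)\,\omega(d\rho).
\end{equation}

\begin{lemma}\label{paths}
Let $T'>0$, $h\ge1$ and $I(h)<\infty$. There are Lipschitz paths $\phi,\hat\phi:[0,T']\to[0,\infty)$ starting at $0$, and a time $t\in[0,T']$, such that
\[
\mathcal S(\phi,0)\ge2\bigl(hT'-I(h)\bigr),\qquad \mathcal S(\hat\phi,t)\ge2\bigl(hT'-\hat I(h)\bigr).
\]
For both paths the integral in \eqref{hyp} is at most $C(h+I(h))$.
\end{lemma}

\begin{proof}
We build both paths at once, taking $z^*=0$ for the first and $z^*=m_{2h/3}$ for the second. For $m\in[0,m_h]$ consider the following motion:
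\begin{enumerate}
\item go up from $0$ to $m\wedge z^*$ with speed $2\sqrt{2h-w}$, and call the arrival time $t$;
\item continue up to $m$ with speed $2\sqrt{h-w}$;
\item go down to $m\wedge z_h$ with speed $2\sqrt{h-w}$.
\end{enumerate}
Its duration is a continuous function of $m$ with values in $[0,\infty]$, and it vanishes at $m=0$. If the duration for $m=m_h$ exceeds $T'$, choose $m$ so that it equals $T'$. Otherwise take $m=m_h$ and rest at $m_h$, where $w=h$, for the missing time. Call the resulting path $\phi$.

We have $\ell=2w-\frac12\dot\phi^2-2\gamma\dot\phi$. So whenever $|\dot\phi|=2\sqrt{c-w}$ for a constant $c$,
\[
\ell=2c-2\sqrt{c-w}\,|\dot\phi|-2\gamma\dot\phi .
\]
We apply this with $c=2h$ before $t$ and with $c=h$ after $t$. On $[0,m]$ the inequality $\gamma\ge\sqrt{h-w}$ holds exactly for $z\ge z_h$. Hence the third stage contributes $2\int_0^m(\gamma-\sqrt{h-w})^+dz$, in addition to $2h$ per unit of time. Summing over the stages gives
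\[
\mathcal S(\phi,t)=2hT'-2\int_0^m\bigl(K_h-\Delta\one_{\{z<z^*\}}\bigr)dz,\qquad
\Delta=\sqrt{h-w}-\tfrac12\sqrt{2h-w}+\tfrac12\gamma .
\]
For $z^*=0$ this proves the first inequality.

Let $z^*=m_{2h/3}$. For $z<z^*$ we have $w<2h/3$, and Lemma \ref{abel} gives
\[
\Delta=\int\Bigl(\sqrt{(\rho h-w)^+}+\gamma\Bigr)\omega(d\rho)\ge\int_{\rho>0}K_{\rho h}\,\omega(d\rho).
\]
For $z\ge z^*$ the last integral vanishes. Thus $K_h-\Delta\one_{\{z<z^*\}}\le\hat K_h$. Since $\hat K_h\ge0$, the second inequality follows.

The speed never exceeds $4\sqrt{h-w}$ on the way up, and it equals $2\sqrt{h-w}$ on the way down. Hence $\int\dot\phi^2ds\le6I(h)$ and $m^2\le6T'I(h)$. Lemma \ref{growth} now gives $U(\phi)\le C(h+I(h))$. Finally, $\gamma(\phi)^2\le U(\phi)+h-w(\phi)\le U(\phi)+\dot\phi^2/4$ a.e.
\end{proof}

\section{Final solution}

\begin{theorem}\label{main}
Assume {\rm(A)}. The following statements hold for all $x\in\R$, $y>0$ and $r_0\in\R$.
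\begin{enumerate}
\item[(i)] If $T<\Tv$, then $V=H(r_0,0)x+G(r_0,0)y$, where $H$ and $G$ are the classical solutions from Lemma \ref{classical}. If $T>\Tv$, then $V=-\infty$ and there is no optimal strategy.
\item[(ii)] If $T<\Ts$, then \eqref{candidate} is a saddle point.
\item[(iii)] If $c_*\Tv<T<\Tv$, then problem \eqref{problem} has no optimal strategy, and hence no saddle point.
\item[(iv)] If {\rm(B)} also holds, then there is no optimal strategy for $\Ts<T<\Tv$, and
\[
\frac1{\sqrt2}\,\Tv\le\Ts\le\frac2\pi\arccos\Bigl(\frac13\Bigr)\Tv .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first half of (i) is Lemma \ref{classical}. Part (ii) follows from $\Ts\le\Tv$ and Lemmas \ref{reduction}, \ref{classical} and \ref{admissible}.

Suppose that $\Tv<\infty$, and choose $h_j\to\infty$ with $I(h_j)/h_j\to\Tv$. If $T>\Tv$, take $T'\in(\Tv,T)$. The paths $\phi$ of Lemma \ref{paths} satisfy \eqref{hyp} with $t_h=0$ for $h=h_j$ and large $j$. So $\xi_T\notin L^2$, and Lemma \ref{reduction} completes the proof of (i).

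For each $\rho>0$ we have $\liminf_jI(\rho h_j)/h_j\ge\rho\Tv$. By \eqref{Ihat}, Fatou's lemma and Lemma \ref{abel},
\begin{equation}\label{fatou}
\limsup_{j\to\infty}\frac{\hat I(h_j)}{h_j}\le\Tv-\Tv\int_{\rho>0}\rho\,\omega(d\rho)=c_*\Tv .
\end{equation}
If $c_*\Tv<T<\Tv$, take $T'\in(c_*\Tv,T)$. The paths $\hat\phi$ of Lemma \ref{paths} satisfy \eqref{hyp}, so $\sup_t\E(X_t^*)^2=\infty$. Lemma \ref{reduction} gives (iii).

Under (B) we take $\nu=0$, so that $K_h=\sqrt{(h-U)^+}$ on $[0,\infty)$. Then $k_h\ge K_h/\sqrt2$, which gives $\Ts\ge\Tv/\sqrt2$. Lemma \ref{abel} shows that $\hat K_h=k_h$. Hence $\Ts=\liminf_h\hat I(h)/h$, and \eqref{fatou} gives $\Ts\le c_*\Tv$.

Finally, let $\Ts<T'<T<\Tv$. Along a sequence with $\hat I(h)/h\to\Ts$ we have $I(h)\le\sqrt2\,\hat I(h)\le Ch$. So the paths $\hat\phi$ again satisfy \eqref{hyp}, and we conclude as in (iii).
\end{proof}

\begin{corollary}
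Under {\rm(A)}, a saddle point exists for every horizon if
\begin{equation}\label{test}
\lim_{h\to\infty}\frac1{\sqrt h}\int_{-h}^0\frac{du}{\bar\sigma(u)}=\infty .
\end{equation}
Under {\rm(A)} and {\rm(B)}, this condition is also necessary.
\end{corollary}

\begin{proof}
The integral in \eqref{test} equals $z_h$, and $\frac12\sqrt h\,z_{h/2}\le\int k_h\,dz\le\sqrt h\,z_h$. So \eqref{test} is equivalent to $\Ts=\infty$. Under (B), $\Ts<\infty$ implies $\Tv<\infty$. Now apply Theorem \ref{main}.
\end{proof}

Condition \eqref{test} holds whenever $\bar\sigma(r)=o(\sqrt{|r|})$ as $r\to-\infty$. In particular it holds for the bounded volatilities of \cite{TZ}.

\begin{remark}
Parts (iii) and (iv) concern the class $\mathcal A$. One can enlarge this class, in the spirit of \cite{CK07}, by requiring only that $X_T^\pi\in L^2$ and that $\xi X^\pi$ be a martingale. The proof of Lemma \ref{reduction} then makes $X^*$ optimal for every $T<\Tv$.

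However, for the horizons in (iii) and (iv) the value can be approached only with unbounded interim second moments: every minimizing sequence of wealth processes $X^n$ satisfies $\sup_t\E(X_t^n)^2\to\infty$. Indeed, suppose that $\sup_t\|X^n_t\|_{L^2}\le M$ along a subsequence. Any weak limit point of $X_T^n$ minimizes $\mathcal R$ on the budget hyperplane, so it equals $X_T^*$. For bounded $\mathcal F_t$-measurable $F$ we obtain
\[
\E[\xi_tFX_t^*]=\lim_n\E[\xi_TFX_T^n]=\lim_n\E[\xi_tFX_t^n]\le M\|\xi_tF\|_{L^2}.
\]
Thus $\|X_t^*\|_{L^2}\le M$ for all $t$, contrary to what was proved above.
\end{remark}

\section{Examples - sharpness of the constants}

\subsection*{Vasicek model with square root volatility}

Let $\lambda,\bar\theta\in\R$, $\alpha\ge0$ and $\varsigma,\kappa>0$, and take
\begin{equation}\label{vasicek}
\bar\mu(r)=\bar\theta-\alpha r,\qquad\bar\sigma(r)=\sqrt{\varsigma^2+\kappa^2r^-}.
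\end{equation}
Assumption (A) holds, and (B) holds when $\alpha=0$. Put
\[
\Theta(b)=2\int_0^b\frac{dv}{(\kappa-\alpha v+\kappa v^2)^+}\in(0,\infty].
\]

\begin{theorem}\label{example}
In model \eqref{vasicek} we have $\Tv=\Theta(1)$. The pair \eqref{candidate} is a saddle point for $T<\Theta(1/\sqrt2)$. There is no optimal strategy for $\Theta(1/\sqrt2)<T<\Theta(1)$.
\end{theorem}

\begin{proof}
Let $g$ solve $g'=\kappa-\alpha g+\kappa g^2$ with $g(0)=0$. This function is increasing and reaches $b$ at time $\Theta(b)/2$. The substitution $v\mapsto1/v$ shows that it is finite exactly on $[0,\Theta(1))$. For a constant $c$, both $q(s)=g(c-s)$ and $q(s)=1/g(s+c)$ solve
\begin{equation}\label{riccati}
q'=-\kappa+\alpha q-\kappa q^2 .
\end{equation}

\emph{Lower estimates.} Take $\nu(r)=\alpha r^-$. For $z\ge0$ we have $U(z)=\varsigma z+\kappa^2z^2/4$ and $2\gamma(z)=\alpha z/2+O(1)$. Fix $T'>0$ such that $b=g(T'/2)$ is finite. Let $q(s)=1/g(s)$ on $(0,T'/2]$ and $q(s)=g(T'-s)$ on $(T'/2,T']$. Define $\varphi$ by
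\[
\dot\varphi+\tfrac\alpha2\varphi=\kappa q\varphi,\qquad\varphi(T'/2)=1 .
\]
Near zero $\kappa q(s)=1/s+O(1)$. So $\varphi$ is Lipschitz, $\varphi(0)=0$, and $q\varphi^2$ vanishes at both ends of $[0,T']$. For $\phi_h=\sqrt h\,\varphi$, equation \eqref{riccati} gives, on each half of the interval,
\[
\ell=\tfrac12h\kappa^2\varphi^2(1-q^2)+O(\sqrt h)=-\tfrac12h\kappa\,(q\varphi^2)'+O(\sqrt h).
\]
Therefore
\[
\mathcal S(\phi_h,0)=\frac{\kappa h}2\Bigl(b-\frac1b\Bigr)+O(\sqrt h),\qquad
\mathcal S(\phi_h,T'/2)=\frac{\kappa h}2\Bigl(b-\frac1{2b}\Bigr)+O(\sqrt h).
\]
Apply Lemma \ref{girsanov} with $T'$ slightly above $\Theta(1)$ or $\Theta(1/\sqrt2)$, whenever these are finite. It shows that $\Tv\le\Theta(1)$, and that there is no optimal strategy for $\Theta(1/\sqrt2)<T<\Tv$.

\emph{Upper estimates.} Let $b\in\{1,1/\sqrt2\}$ and $T<\Theta(b)$. Choose $\tilde\kappa>\kappa$ and $\tilde T>T$ so close to $\kappa$ and $T$ that the function $\tilde g$ corresponding to $\tilde\kappa$ satisfies $\tilde g(\tilde T/2)<b$. Then $\tilde g$ is finite on $[0,\tilde T]$. Put $p=2\tilde\kappa/\kappa$, and fix a $\mathcal C^2$ function $f\ge0$ with $f(r)=r^-$ for $|r|\ge1$.

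Let $q$ solve \eqref{riccati} on $[0,T]$ with $\tilde\kappa$ in place of $\kappa$, and let $0<j\le p^2/2$. Consider
\[
N_t=\exp\Bigl\{j\Bigl(\int_0^tr_s^-ds+\frac{q(t)f(r_t)}{\tilde\kappa}\Bigr)-C_0t\Bigr\}.
\]
By It\^o's formula its drift is $N_t\bigl(jq^2r_t^-(2j/p^2-1)+O(1)-C_0\bigr)$. So $N$ is a supermartingale for large $C_0$. The choice $q(t)=\tilde g(T-t)$ and $j=p$ gives
\begin{equation}\label{psi}
\Psi_t^p\le C\exp\Bigl\{\frac{p^2}2\Bigl(\int_0^tr_s^-ds+\frac{2\tilde g(T-t)f(r_t)}{\tilde\kappa}\Bigr)\Bigr\}.
\end{equation}
In particular $\Psi_0<\infty$, so $\sup_t\xi_t\in L^2$ and $V$ is finite. For $b=1$ this proves $\Tv\ge\Theta(1)$.

Now let $b=1/\sqrt2$. The product $\Pi(s)=\tilde g(s)\tilde g(\tilde T-s)$ satisfies
\[
\Pi(0)=0,\qquad\Pi'(s)=\tilde\kappa\bigl(\tilde g(\tilde T-s)-\tilde g(s)\bigr)\bigl(1-\Pi(s)\bigr).
\]
Hence $\Pi<1$, and its maximum is $\Pi(\tilde T/2)<\frac12$. It follows that $2\tilde g(T-t)\le q(t)$ for $q(t)=1/\tilde g(t+\tilde T-T)$. By \eqref{psi}, $\Psi_t^p\le CN_t$ with this $q$ and $j=p^2/2$. The maximal inequality gives $\E\sup_tN_t^{2/p}<\infty$, and Lemmas \ref{admissible} and \ref{reduction} yield the saddle point.
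\end{proof}

\begin{remark}
For $\alpha=0$ the two horizons are $\arccos(\frac13)/\kappa$ and $\pi/(2\kappa)$. So $c_*$ cannot be lowered in Theorem \ref{main}(iii). As $\alpha$ increases to $2\kappa$, their ratio tends to zero. For $2\kappa\le\alpha<3\kappa/\sqrt2$ the value is finite for every horizon, but there is no optimal strategy for large horizons. Thus, without (B), the saddle point need not survive up to any fixed fraction of $\Tv$. It exists for all horizons if and only if $\alpha\ge3\kappa/\sqrt2$.
\end{remark}

\subsection*{Oscillating volatility}

The next models satisfy every hypothesis of \cite[Theorem 4.1]{TZ} except the boundedness of $\bar\sigma$.

\begin{theorem}
For each $c\in[1/\sqrt2,c_*]$ there is a Lipschitz function $\bar\sigma\ge1$ such that the model with $\bar\mu=\lambda=0$ has $0<\Tv<\infty$ and $\Ts=c\,\Tv$.
\end{theorem}

\begin{proof}
Let $a_1=4$ and $a_{n+1}=a_n^2$, and put
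\[
A=(-\infty,0]\cup\bigcup_n[a_n,2a_n],\qquad\bar\sigma_0(r)=1+\operatorname{dist}(-r,A).
\]
The gap $(2a_j,a_{j+1})$ contributes at most $2\log a_{j+1}$ to $\int du/\bar\sigma_0(-u)$. For $h=a_{n+1}$ we therefore have $z_h=(1+o(1))a_n=(1+o(1))\sqrt h$. By \eqref{TvB} and \eqref{Ts}, $\Tv\le1$ and $\Ts\le1/\sqrt2$.

To see that $\Tv\ge1$, let $a=a_n\le h\le a^2$ with $n$ large. We bound the integral in \eqref{TvB} from below.
\begin{itemize}
\item If $h\le a+a^{3/4}$, the interval $[\sqrt a,2\sqrt a]$ contributes at least $\sqrt a\,\sqrt{a-2\sqrt a}=(1-o(1))h$.
\item If $a+a^{3/4}\le h\le a^{11/10}$, the interval $[a,a+a^{3/4}]$ contributes at least $\frac23a^{9/8}\ge h$.
\item If $h\ge a^{11/10}$, the interval $[a,2a]$ contributes at least $a\sqrt{h-2a}\ge(1-o(1))h$.
\end{itemize}
Thus $\Tv=1$ for $\bar\sigma_0$, and $\Ts=1/\sqrt2$ by Theorem \ref{main}(iv).

For $\bar\sigma_1(r)=\sqrt{1+r^-}$, the substitution $u=hs$ and monotone convergence show that the lower limits in \eqref{TvB} and \eqref{Ts} are limits. By Theorems \ref{main} and \ref{example} they equal $\pi/2$ and $\arccos\frac13$. For $\vartheta\in[0,1]$ define $\bar\sigma\ge1$ by
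\[
\frac1{\bar\sigma}=\frac{1-\vartheta}{\bar\sigma_0}+\frac{\vartheta}{\bar\sigma_1}.
\]
This function is Lipschitz, since $|\bar\sigma'|\le|\bar\sigma_0'|/(1-\vartheta)+|\bar\sigma_1'|/\vartheta$ for $0<\vartheta<1$. The integrals in \eqref{TvB} and \eqref{Ts} are linear in $1/\bar\sigma$, so
\[
\Tv=1-\vartheta+\vartheta\,\frac\pi2,\qquad\Ts=\frac{1-\vartheta}{\sqrt2}+\vartheta\arccos\frac13 .
\]
The ratio $\Ts/\Tv$ passes continuously from $1/\sqrt2$ to $c_*$ as $\vartheta$ goes from $0$ to $1$.
\end{proof}

\end{document}
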